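\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcH}{\mathcal{H}}
\DeclareMathOperator{\cspn}{\overline{\mathrm{sp}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sgn}{sgn}
\usepackage{amssymb}

\begin{document}

\title[The intersection property and the global Markov property]
{The intersection property and the global Markov property for stationary Gaussian Markov fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

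\subjclass[2020]{Primary 60G60; secondary 60G15, 60G25, 42C30.}

\begin{abstract}
We consider $\R^q$-valued stationary Gaussian fields on $\Z^d$ whose spectral density is the inverse of a trigonometric polynomial. We show that the closed spans over any two index sets meet in the span over their intersection, for every such field, if and only if $d\le 2$ or $(d,q)=(3,1)$. In these cases the field is globally Markov. With $q$ unrestricted, the global Markov property can fail exactly when $d\ge 3$, even for nearest-neighbor interactions. For $d\ge 4$, we construct a multivariate field for which no finite thickness of the boundary restores this property.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Let $\T^d:=(\R/2\pi\Z)^d$, with normalized Lebesgue measure $\sigma$. Let $\{X(x):x\in\Z^d\}$ be an $\R^q$-valued, centered, stationary Gaussian field with spectral density $w$:
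\[
E[X(x)X(y)^{\mathrm T}]=\int_{\T^d}e^{i(x-y)\cdot\theta}w(\theta)\,\sigma(d\theta).
\]
We call $\{X(x)\}$ a {\em $q$-variate Markov field}\/ if $w$ is invertible a.e.\ and
\[
w(\theta)^{-1}=P(\theta)=\sum\nolimits_{x}J(x)e^{-ix\cdot\theta}
\]
is a trigonometric polynomial. It is a {\em nearest-neighbor}\/ field if $J(x)=0$ for $\vert x\vert>1$. Here and below, $\Z^d$ carries the $\ell^1$-distance. These are the classical Gaussian fields with the local Markov property (see Rozanov \cite{R} and Georgii \cite[Chapter 13]{Ge}). They are minimal, and their tail is trivial. For $A\subset\Z^d$, let $\mcF_A$ be the completed $\sigma$-algebra generated by $\{X(x):x\in A\}$, and put
\[
M_A:=\cspn\{X_j(x): j=1,\dots,q,\ x\in A\},\qquad M:=M_{\Z^d}.
\]

Our first subject is the {\em intersection property}
\begin{equation}
M_A\cap M_B=M_{A\cap B}\qquad\mbox{for all } A,B\subset\Z^d.
\tag{IP}
\end{equation}
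For $d=1$ and two overlapping half-lines of opposite directions, this equality is the intersection of past and future property. Inoue, Kasahara and Pourahmadi \cite[Corollary 3.6]{IKP1}, extending \cite{I}, derived it from the integrability of $w^{-1}$. It allows one to compute the predictor based on $A\cap B$ by projecting alternately onto $M_A$ and $M_B$ (see \cite{IKP2}). A field is observed on sets of arbitrary shape, and the same method then calls for (IP).

For a Markov field, $w^{-1}$ is as regular as it can be. We show that the validity of (IP) nevertheless depends on the dimension and on the number of components: all $q$-variate Markov fields on $\Z^d$ satisfy (IP) if and only if $d\le2$ or $(d,q)=(3,1)$ (see Theorem \ref{thm:A} below). For $q=1$, (IP) amounts to the hereditary completeness of the ordinary trigonometric system in $L^2(w\,d\sigma)$ (cf.\ Plans and Reyes \cite{PR}). Systems of exponentials that lack this property were found by Baranov, Belov and Borichev \cite{BBB}, and in weighted spaces by Semenov \cite{S}, by choosing nonharmonic frequencies.

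The property (IP) is closely tied to our second subject, the {\em global Markov property}. Consider partitions $\Z^d=\Lambda_1\cup\Sigma\cup\Lambda_2$ and the relation
\begin{equation}
\mbox{$\mcF_{\Lambda_1}$ and $\mcF_{\Lambda_2}$ are conditionally independent given $\mcF_\Sigma$.}
\label{eq:ci}
\end{equation}
We say that (GM) holds if (\ref{eq:ci}) is true whenever $J(x-y)=0$ for all $x\in\Lambda_1$ and $y\in\Lambda_2$. We say that (GM$_r$) holds if (\ref{eq:ci}) is true whenever $\dist(\Lambda_1,\Lambda_2)>r$. The local Markov property is the case of (GM) in which $\Lambda_1$ is finite. Clearly (GM) implies (GM$_r$) as soon as $r$ reaches the range of $J$.

For general lattice systems, the global Markov property is known under Dobrushin's uniqueness condition (\cite{F,AHO}) and for the $\pm$ states of attractive systems (\cite{Go}). It can fail for extremal Gibbs states (\cite{W,K,Is}), even for a translation-invariant one (\cite{Is}). The examples in these papers are not Gaussian. For Gaussian fields, the property was proved by R\"ockner \cite{Ro} when the covariance comes from a transient local Dirichlet form, and by Montague and Rajaratnam \cite[Theorem 2.5]{MR} when the covariance matrix is bounded above and below and decays suitably.

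We determine the dimensions in which the local Markov property implies the global one for all Markov fields. The property (GM) holds if $d\le2$ or $(d,q)=(3,1)$, while it fails for some multivariate nearest-neighbor field on $\Z^3$. For $d\ge4$, a single multivariate nearest-neighbor field violates (GM$_r$) for every $r$ (see Theorem \ref{thm:C} below). The source of these examples is a $15$-variate field on $\Z^3\times\Z$ whose past and future stay dependent given a present of any finite duration, once the present is bent logarithmically in space (see Theorem \ref{thm:B} below).

\section{Preliminaries}\label{sec:2}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. For $\theta\in\T^d$, $\vert\theta\vert$ is the distance from $\theta$ to $0$. We put $\hat u(\theta):=\sum_xu(x)e^{-ix\cdot\theta}$. Let $e_1,\dots,e_d$ be the standard basis of $\Z^d$, and define
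\[
\nabla_ju(x):=u(x+e_j)-u(x),\quad z_j:=e^{i\theta_j}-1,\quad
\lambda_j:=\vert z_j\vert^2,\quad \lambda:=\lambda_1+\dots+\lambda_d.
\]

Every trigonometric polynomial $P\ge0$ with real matrix coefficients and integrable inverse defines a Markov field. Given such a field, let $\mcG$ and $\mcH$ be the real Hilbert spaces of sequences $g,u:\Z^d\to\R^q$ that are Fourier coefficients of integrable functions $\hat g,\hat u$ with
\[
\Vert g\Vert_{\mcG}^2:=\int\hat g^*w\hat g\,d\sigma<\infty,\qquad
\Vert u\Vert_{\mcH}^2:=\int\hat u^*P\hat u\,d\sigma<\infty,
\]
respectively. Since $P$ is bounded, we have continuous inclusions $\mcG\subset\ell^2\subset\mcH$. Since $w$ is integrable, $\int\vert\hat u\vert\,d\sigma\lesssim\Vert u\Vert_{\mcH}$, so that convergence in $\mcH$ implies pointwise convergence. Finitely supported sequences are dense in both spaces. The pairing $\langle g,u\rangle:=\int\hat g^*\hat u\,d\sigma$ is bounded by $\Vert g\Vert_{\mcG}\Vert u\Vert_{\mcH}$. It equals $\sum_xg(x)\cdot u(x)$ if $g$ or $u$ has finite support.

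The map $g\mapsto Y_g:=\sum_xg(x)\cdot X(x)$ extends to a unitary map of $\mcG$ onto $M$. The sequence $u(x):=E[X(x)Y_g]$ has $\hat u=w\hat g$. Hence $Y\mapsto E[X(\cdot)Y]$ is a unitary map of $M$ onto $\mcH$, by which we identify the two spaces. Then the inner product of $Y_g$ and $u$ is $\langle g,u\rangle$, and
\begin{equation}
M_A^{\perp}=\mcH_{A^c},\qquad\mbox{where }\ \mcH_\Lambda:=\{u\in\mcH:\supp u\subset\Lambda\}.
\label{eq:perp}
\end{equation}
In particular, the spaces $M_{F^c}$ with $F$ finite have intersection $\{0\}$. Conditional expectation given $\mcF_A$ is the second quantization of the projection onto $M_A$ (see \cite[Chapter 4]{J}), so the tail of the field is trivial.

We consider the following condition of spectral synthesis:
\begin{equation}
\mbox{for every $\Lambda$, the finitely supported elements of $\mcH_\Lambda$ are dense in $\mcH_\Lambda$.}
\tag{SS}
\end{equation}

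\begin{lemma}\label{lem:ss}
The relation {\rm(\ref{eq:ci})} holds if and only if $\mcH_{\Lambda_1\cup\Lambda_2}$ is the orthogonal sum of $\mcH_{\Lambda_1}$ and $\mcH_{\Lambda_2}$. Moreover, {\rm(SS)} implies both {\rm(IP)} and {\rm(GM)}.
\end{lemma}

\begin{proof}
Put $N_k:=M_{\Sigma\cup\Lambda_k}\ominus M_\Sigma$. As the field is Gaussian, (\ref{eq:ci}) means $N_1\perp N_2$. The spaces $N_1$ and $N_2$ span $M_\Sigma^\perp=\mcH_{\Lambda_1\cup\Lambda_2}$. By (\ref{eq:perp}), their orthogonal complements in this space are $\mcH_{\Lambda_2}$ and $\mcH_{\Lambda_1}$, respectively. This gives the first assertion.

Under (SS), $\mcH_{\Lambda_1}+\mcH_{\Lambda_2}$ is dense in $\mcH_{\Lambda_1\cup\Lambda_2}$ for any two sets $\Lambda_1,\Lambda_2$. Taking orthogonal complements, we get (IP). For finitely supported $u$ and $v$, we have $(u,v)_{\mcH}=\sum_{x,y}u(x)\cdot J(x-y)v(y)$. Hence $\mcH_{\Lambda_1}\perp\mcH_{\Lambda_2}$ if $J$ vanishes on $\Lambda_1-\Lambda_2$, and (GM) follows.
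\end{proof}

The next lemma is a standard argument on biorthogonal systems (cf.\ \cite{PR}).

\begin{lemma}\label{lem:fail}
If $g\in\mcG$ and $u\in\mcH$ have disjoint supports and $\langle g,u\rangle\ne0$, then {\rm(IP)} fails.
\end{lemma}

\begin{proof}
Let $A:=\supp g$. Since $u\in M_A^\perp$, we have $Y_g\notin M_A$. On the other hand, $Y_g\perp\mcH_F$, that is, $Y_g\in M_{F^c}$, for every finite $F\subset A^c$. We can therefore choose successively disjoint finite sets $F_1,F_2,\ldots\subset A^c$ such that the distance from $Y_g$ to $M_{A\cup F_n}$ is less than $1/n$. Then $Y_g$ belongs to the spans over $A\cup F_1\cup F_3\cup\cdots$ and over $A\cup F_2\cup F_4\cup\cdots$. These two sets meet in $A$.
\end{proof}

We use two operations on Markov fields. In {\em extension}, we regard $P$ as a function of more variables, or replace it by $P\oplus I$, and we extend sequences by zero. In {\em spreading}, we choose an integer $n\ge1$ and $c_1,\dots,c_q\in\Z^d$, and put
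\[
P'(\theta):=T(\theta)P(n\theta)T(\theta)^*,\qquad T(\theta):=\mathrm{diag}(e^{-ic_1\cdot\theta},\dots,e^{-ic_q\cdot\theta}).
\]
The nonzero coefficients of $P'$ are $J'_{jk}(nx+c_j-c_k)=J_{jk}(x)$. A sequence $u$ is sent to the sequence $u'$ with $u'_j(nx+c_j)=u_j(x)$ and all other entries zero. Both operations preserve the inner products of $\mcG$ and $\mcH$ and the pairing between them.

Finally, we note two elementary facts. First, a function $p\ge0$ has integrable inverse if $\sigma\{p\le t^2\}\lesssim t^{\gamma}$ for $0<t<1$ and some $\gamma>2$. Second, for $(a,b)\in\C^2\setminus\{0\}$ and $v\in\C^2$,
\begin{equation}
\vert av_1-bv_2\vert^2+\vert av_2\vert^2\ge\frac{\vert a\vert^4}{2(\vert a\vert^2+\vert b\vert^2)}\vert v\vert^2,
\label{eq:jordan}
\end{equation}
because the form on the left has determinant $\vert a\vert^4$ and trace $2\vert a\vert^2+\vert b\vert^2$.

\section{The intersection property}\label{sec:3}

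We begin with the positive results.

\begin{lemma}\label{lem:ball}
For a univariate Markov field on $\Z^3$, the integral of $w$ over any ball of radius $\varepsilon\le1/2$ is $\lesssim\varepsilon\log(1/\varepsilon)$.
\end{lemma}

\begin{proof}
Consider a zero of $P$, and let $m$ be the rank of the Hessian there. By the analytic Morse lemma with parameters, there are local analytic coordinates $y$ in which
\[
P=y_1^2+\dots+y_m^2+Q(y_{m+1},\dots,y_3),\qquad Q=O(\vert y\vert^3).
\]
Since $Q\ge0$, we have $Q=O(\vert y\vert^4)$. If $m\le1$, then $P\lesssim y_1^2+(y_2^2+y_3^2)^2$, and $1/P$ is not integrable. It is not integrable either if $m=2$ and $Q\equiv0$. Therefore
\[
P\asymp y_1^2+y_2^2+y_3^{2k}
\]
for some $k\ge1$. In particular, $P$ has finitely many zeros. Among cubes of side $2\varepsilon$ parallel to the axes, the one centered at $0$ maximizes the integral of $(y_1^2+y_2^2+y_3^{2k})^{-1}$. That integral is at most
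\[
\pi\int_{-\varepsilon}^{\varepsilon}\log(1+2\varepsilon^2y_3^{-2k})\,dy_3\lesssim\varepsilon\log(1/\varepsilon).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pos}
If $d\le2$ or $(d,q)=(3,1)$, then every $q$-variate Markov field on $\Z^d$ satisfies {\rm(SS)}.
\end{lemma}

\begin{proof}
If $P(\theta_0)v=0$ for a unit vector $v$, then $v^*P(\theta)v\lesssim\vert\theta-\theta_0\vert^2$, so that $\Vert w(\theta)\Vert\gtrsim\vert\theta-\theta_0\vert^{-2}$. This is impossible for $d\le2$. In that case, therefore, $\mcH=\ell^2$ with an equivalent norm, and (SS) is clear.

Let $(d,q)=(3,1)$. We compensate for the logarithm in Lemma \ref{lem:ball} by averaging cutoffs over many scales. Take $\phi\in C_c^\infty(\R^3)$ with $\phi(0)=1$, and put
\[
\phi_N(x):=\frac1N\sum_{n=1}^N\phi(2^{-n}x).
\]
It suffices to show that $\Vert\phi_Nu\Vert_{\mcH}\lesssim\Vert u\Vert_{\mcH}$ uniformly in $N$. Indeed, $\phi_Nu\to u$ for finitely supported $u$, and the uniform bound extends this to all $u\in\mcH$.

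We have
\[
\vert\hat\phi_N(\theta)\vert\lesssim\frac1N\sum_{n=1}^N\frac{2^{3n}}{(1+2^n\vert\theta\vert)^4}.
\]
Hence the $L^1$-norms of $\hat\phi_N$ are bounded, and
\[
\vert\theta\vert\,\vert\hat\phi_N(\theta)\vert\lesssim k_N(\theta):=N^{-1}(\vert\theta\vert+2^{-N})^{-2}.
\]
The function $\sqrt P$ is Lipschitz, since $P$ is smooth and nonnegative. Thus, with $G:=\sqrt P\,\vert\hat u\vert$,
\begin{equation}
\sqrt P\,\vert\hat\phi_N*\hat u\vert\lesssim\vert\hat\phi_N\vert*G+k_N*\vert\hat u\vert.
\label{eq:comm}
\end{equation}
The first term has $L^2$-norm $\lesssim\Vert G\Vert_2=\Vert u\Vert_{\mcH}$. For the second, the inequality
\[
2\vert\hat u(\theta)\hat u(\theta')\vert\le G(\theta)^2w(\theta')+G(\theta')^2w(\theta)
\]
yields
\[
\Vert k_N*\vert\hat u\vert\Vert_2^2\le\Vert G\Vert_2^2\,\Vert k_N*k_N*w\Vert_\infty.
\]
In three dimensions, $\vert\cdot\vert^{-2}*\vert\cdot\vert^{-2}\lesssim\vert\cdot\vert^{-1}$ and $\Vert k_N\Vert_2^2\lesssim N^{-2}2^N$. Therefore $k_N*k_N(\theta)\lesssim N^{-2}(\vert\theta\vert+2^{-N})^{-1}$. Splitting into dyadic shells and using Lemma \ref{lem:ball}, we obtain
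\[
\Vert k_N*k_N*w\Vert_\infty\lesssim N^{-2}\sum_{n=1}^N2^n\cdot n2^{-n}\lesssim1.
\]
So (\ref{eq:comm}) gives the required bound.
\end{proof}

We turn to the counterexamples. Their spectral densities have several singularities, each with its own anisotropy. The chain of boxes used below is modeled on the ``lightning bolts'' from the theory of approximation by sums of functions of fewer variables (cf.\ \cite{MO}).

\begin{lemma}\label{lem:neg}
Let $(d,q)=(4,1)$ or $(3,2)$. Then there is a $q$-variate Markov field on $\Z^d$ for which {\rm(IP)} fails.
\end{lemma}

\begin{proof}
{\em Step 1: the field.} The indices of $\theta_j$, $z_j$, $\lambda_j$, $e_j$, $x_j$, and of $P_j$, $p_j$, $\omega_j$, $\chi_j$ below, are read modulo $d$. For $d=4$, put $P_j:=p_j:=\lambda_j+\lambda^2$. For $d=3$, define a $2\times2$ matrix $P_j$ and a function $p_j$ by
\begin{align*}
v^*P_jv&:=\vert z_{j+1}v_1-z_jv_2\vert^2+\lambda_{j+1}\vert v_2\vert^2+(\lambda_{j+2}+\lambda^2)\vert v\vert^2,\\
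p_j&:=\frac{\lambda_{j+1}^2}{\lambda_j+\lambda_{j+1}}+\lambda_{j+2}+\lambda^2.
\end{align*}
In both cases, $P_j\ge\lambda^2I$, and $P_j\ge\frac12p_jI$ by (\ref{eq:jordan}). Moreover, every finitely supported scalar sequence $\psi$ is the first component of a real sequence $\Psi\in\ell^2$ with
\begin{equation}
\hat\Psi^*P_j\hat\Psi\le2p_j\vert\hat\psi\vert^2.
\label{eq:lift}
\end{equation}
For $d=3$, it suffices to take $\hat\Psi_2:=z_{j+1}\bar z_j(\lambda_j+\lambda_{j+1})^{-1}\hat\psi$.

For $d=4$, we have $\sigma\{p_j\le t^2\}\lesssim t^{5/2}$. For $d=3$, the inequality $p_j\le t^2$ forces $\lambda\le t$, $\lambda_{j+1}\le t^{3/2}$ and $\lambda_{j+2}\le t^2$, whence $\sigma\{p_j\le t^2\}\lesssim t^{9/4}$. Thus $1/p_j$ is integrable.

Let $\omega_j:=(2\pi/3)e_j$ and $\Omega:=\{\pm\omega_1,\dots,\pm\omega_d\}$, and put
\[
P(\theta):=\sum_{j=1}^d\sum_{\pm}P_j(\theta\mp\omega_j)\prod_{\omega\in\Omega\setminus\{\pm\omega_j\}}\lambda(\theta-\omega)^2,
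\]
where each product omits only the point with the chosen sign. Then $P$ has real coefficients and is positive definite off $\Omega$. Since $P_j\ge\lambda^2I$, we have
\begin{equation}
P(\theta)\lesssim P_j(\theta\mp\omega_j)\ \mbox{ on }\T^d,\qquad
P(\theta)\gtrsim p_j(\theta\mp\omega_j)I\ \mbox{ near }\pm\omega_j.
\label{eq:compare}
\end{equation}
Hence $P$ defines a Markov field.

{\em Step 2: a chain of boxes.} For large integers $k$, we define a scale $R_k$, a set $I_k$ of directions, and lengths $L_i=L_i(k)$ as follows:
\[
\begin{array}{llll}
d=4:& R_k:=3^k,& I_k:=\{k\},& L_k:=R_k^2;\\[2pt]
d=3:& R_k:=6^k,& I_k:=\{k+1,k+2\},& L_{k+1}:=R_k^{5/3},\ \ L_{k+2}:=R_k^2.
\end{array}
\]
Directions are again read modulo $d$. Let $m_i(k)$ be the largest $l<k$ with $i\in I_l$. Put $\rho_i(k):=R_{m_i(k)}\asymp R_k$, and $L_i:=\rho_i(k)$ for $i\notin I_k$. The boxes
\[
B_k:=\prod_{i=1}^d\,[\rho_i(k),2\rho_i(k)]
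\]
are pairwise disjoint, and $B_k$ and $B_{k+1}$ have the same $i$-th side for $i\notin I_k$.

Take $\psi\in C_c^\infty((2/3,3))$ with $\psi=1$ on $[1,2]$, and put
\[
\psi_k(x):=\prod_{i\notin I_k}\psi(x_i/L_i)\prod_{i\in I_k}\psi(1+x_i/L_i).
\]
Then
\begin{equation}
\psi_k=1\ \mbox{ on }B_k\cup B_{k+1},\qquad\psi_k=0\ \mbox{ on }B_l\ \mbox{ for }l\ne k,k+1.
\label{eq:chain}
\end{equation}
To see the second equality, use a direction $i\in I_{k-1}\setminus I_k$ if $l<k$, and a direction $i\in I_{k+1}\setminus I_k$ if $l>k+1$. In either case, $m_i(l)\ne m_i(k)$.

Take a nonzero $\mu\ge0$ in $C_c^\infty((1,2))$. Let $\mu_k$ be the probability distribution on $\Z^d\cap B_k$ proportional to $\prod_i\mu(x_i/\rho_i(k))$, and put $\nu_k:=\mu_k-\mu_{k+1}$. By summation by parts, for every $N$ and for $\theta\in[-\pi,\pi]^d$,
\begin{equation}
\begin{gathered}
\vert\hat\psi_k\vert\lesssim\prod_iL_i(1+L_i\vert\theta_i\vert)^{-N},\qquad
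\vert\hat\mu_k\vert\lesssim(1+R_k\vert\theta\vert)^{-N},\\
\vert\hat\nu_k\vert\lesssim R_k(1+R_k\vert\theta\vert)^{-N}\sum_{i\in I_k}\vert\theta_i\vert.
\end{gathered}
\label{eq:ft}
\end{equation}
The last bound also uses that $\hat\nu_k$ vanishes when $\theta_i=0$ for all $i\in I_k$.

{\em Step 3: estimates.} Put $\chi_j(x):=\cos(2\pi x_j/3)$, which takes the values $1$ and $-1/2$. Let $\Psi_k$ correspond to $\psi_k$ as in (\ref{eq:lift}), with $j=k$. By (\ref{eq:compare}) and (\ref{eq:ft}),
\begin{equation}
\Vert\chi_k\Psi_k\Vert_{\mcH}^2\lesssim\int p_k\vert\hat\psi_k\vert^2d\sigma
\lesssim R_k^{-4}\prod_iL_i\asymp
\begin{cases}R_k,&d=4,\\ R_k^{2/3},&d=3.\end{cases}
\label{eq:uest}
\end{equation}
Only the first term of $p_k$ for $d=3$ needs comment. Its integral in $\theta_k$ is $\lesssim\vert\theta_{k+1}\vert^3$. So it contributes $\lesssim L_kL_{k+1}^{-3}\prod_iL_i$, and $L_kL_{k+1}^{-3}\asymp R_k^{-4}$.

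We regard a finitely supported scalar sequence as an element of $\mcG$ by placing it in the first component. The functions $\hat\mu_k$ and $\hat\nu_k$ are $O(R_k^{-N})$ outside any fixed neighborhood of $0$, and $w$ is integrable. Hence only the behavior of $w$ near the modulating frequencies matters in the following two estimates:
\begin{equation}
\begin{aligned}
&\Vert(1-2\chi_{k-1}\chi_k)\mu_k\Vert_{\mcG}^2\lesssim R_k^{-d},\\
&\Vert\chi_k\nu_k\Vert_{\mcG}^2\lesssim R_k^{-d}+\int\frac{\vert\hat\nu_k\vert^2}{p_k}\,d\sigma\lesssim R_k^{2-d}.
\end{aligned}
\label{eq:gest}
\end{equation}
The first holds because $0$ and $\pm\omega_{k-1}\pm\omega_k$ lie outside $\Omega$. The second follows from (\ref{eq:ft}) together with $\theta_k^2\lesssim p_k$ if $d=4$, and together with
\[
\theta_{k+2}^2\lesssim p_k,\qquad
\int_{-\pi}^{\pi}\frac{\theta_{k+1}^2}{p_k}\,d\theta_{k+2}\lesssim\vert\theta_k\vert+\vert\theta_{k+1}\vert
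\]
if $d=3$.

{\em Step 4: conclusion.} For a large integer $n$, put
\[
u:=\sum_{k\ge n}2^{-k}\chi_k\Psi_k,\qquad
g:=\sum_{k>n}2^k(1-\chi_{k-1})(1+2\chi_k)\mu_k.
\]
Pointwise, we have $g=g'-2^{n+1}\chi_n\mu_n$, where
\[
g':=\sum_{k>n}2^k(1-2\chi_{k-1}\chi_k)\mu_k+\sum_{k\ge n}2^{k+1}\chi_k\nu_k.
\]
Since $3<4<3^2$ and $6^{2/3}<4<6$, the estimates (\ref{eq:uest}) and (\ref{eq:gest}) show that the series for $u$ and $g'$ converge geometrically in $\mcH$ and $\mcG$, respectively. In particular, $\langle g',u\rangle\to0$ as $n\to\infty$.

By (\ref{eq:chain}), the first component of $u$ equals $2^{-k}(2\chi_{k-1}+\chi_k)$ on $B_k$ for $k>n$. At a point of $B_k$ where $g\ne0$, we have $\chi_{k-1}=-1/2$ and $\chi_k=1$. So the first component of $u$ vanishes on $\supp g$. On $B_n$, it equals $2^{-n}\chi_n$. Therefore, for large $n$,
\[
\langle g,u\rangle=\langle g',u\rangle-2\sum_x\chi_n(x)^2\mu_n(x)\le\langle g',u\rangle-\frac12<0.
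\]
If $q=1$, Lemma \ref{lem:fail} applies. If $q=2$, we first spread the field by the factor $2$, with $c_1=0$ and $c_2=e_1$. This moves the second component of $u$ off the support of $g$, and then Lemma \ref{lem:fail} applies.
\end{proof}

We can now state our first main theorem.

\begin{theorem}\label{thm:A}
For $d,q\ge1$, the following three conditions are equivalent:
\begin{enumerate}
\item Every $q$-variate Markov field on $\Z^d$ satisfies {\rm(SS)}.
\item Every $q$-variate Markov field on $\Z^d$ satisfies {\rm(IP)}.
\item $d\le2$, or $d=3$ and $q=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:pos}, (3) implies (1). By Lemma \ref{lem:ss}, (1) implies (2). If (3) fails, then either $d\ge4$, or $d=3$ and $q\ge2$. An extension of one of the fields in Lemma \ref{lem:neg} then violates (IP).
\end{proof}

\begin{remark}
For these counterexamples, the proof of Lemma \ref{lem:fail} gives a set $A$ with
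\[
\bigcap\nolimits_n\big(\mcF_A\vee\mcF_{\{\vert x\vert>n\}}\big)\ne\mcF_A.
\]
Thus the field has trivial tail, but acquires a nontrivial one when it is observed on $A$.
\end{remark}

\section{The global Markov property}\label{sec:4}

By Lemma \ref{lem:ss}, in order to disprove (\ref{eq:ci}), it is enough to find nonorthogonal elements of $\mcH_{\Lambda_1}$ and $\mcH_{\Lambda_2}$. We shall construct a quadratic form that has two expressions. One of them has finite range. The other, which is the one that extends continuously to $\mcH$, has infinite range.

Let $\Y$ be $\Z$ or a finite cyclic group $\Z/N\Z$. We consider functions of $(x,y)\in\Z^3\times\Y$, and write $(\cdot,\cdot)$ and $\Vert\cdot\Vert$ for the inner product and the norm of $\ell^2$. The operators $\nabla=(\nabla_1,\nabla_2,\nabla_3)$, $\nabla^*=(\nabla_1^*,\nabla_2^*,\nabla_3^*)$ and $\Delta:=\sum_j\nabla_j^*\nabla_j$ act on $x$ only.

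For a {\em triple}\/ $f=(f^0,f^1,f^2)$ of real functions, we put
\[
\mcE_0(f):=\sum_{j=1}^2\left(\Vert\nabla_jf^0-\nabla_{j+1}f^j\Vert^2+\Vert\nabla_jf^j\Vert^2\right)+\Vert\Delta f\Vert^2.
\]
For a scalar function $S$, we define the triple
\[
\Phi S:=(\nabla_2\nabla_3S,\ \nabla_1\nabla_3S,\ \nabla_2^2S).
\]
Then
\begin{equation}
\mcE_0(\Phi S)=\Vert\nabla_1^2\nabla_3S\Vert^2+\Vert\nabla_2^3S\Vert^2+\Vert\Delta\Phi S\Vert^2.
\label{eq:cheap}
\end{equation}
We assign the {\em weight}\/ $[\gamma]:=7\gamma_1+6\gamma_2+4\gamma_3$ to a derivative or a difference with multi-index $\gamma$. The first entry of $\Phi S$ has weight $10$, whereas every difference on the right of (\ref{eq:cheap}) has weight at least $18$. The gain of $8$ exceeds the weight of any single difference. Even so, $\mcE_0$ is large enough to define a field, as the next lemma shows.

\begin{lemma}\label{lem:trans}
The symbol of $\mcE_0$ has an integrable inverse on $\T^3$.
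\end{lemma}

\begin{proof}
The symbol is the Hermitian form
\[
e(v):=\sum_{j=1}^2\left(\vert z_jv_0-z_{j+1}v_j\vert^2+\lambda_j\vert v_j\vert^2\right)+\lambda^2\vert v\vert^2,\qquad v\in\C^3.
\]
By (\ref{eq:jordan}), $\vert v_0\vert^2\le2e(v)/p$, where
\[
p:=\frac{\lambda_1^2}{\lambda_1+\lambda_2}+\frac{\lambda_2^2}{\lambda_2+\lambda_3}+\lambda^2.
\]
If $p\le t^2<1$, then we get successively $\lambda\le t$, $\lambda_2\le t^{3/2}$ and $\lambda_1\lesssim t^{7/4}$. Thus $\sigma\{p\le t^2\}\lesssim t^{17/8}$, and $1/p$ is integrable. For $j=1,2$, we have
\[
(\lambda_j+\lambda_{j+1}+\lambda^2)\vert v_j\vert^2\le2e(v)+2\lambda_j\vert v_0\vert^2,
\]
and $\sigma\{\lambda_j+\lambda_{j+1}+\lambda^2\le t^2\}\lesssim t^{5/2}$. Hence $\vert v\vert^2/e(v)$ is bounded by an integrable function that does not depend on $v$.
\end{proof}

We now define the field. A configuration is a pair $u=(u_1,u_2)$ with $u_k=(f_k,v_k)$. Here $f_1$ is a triple, $f_2=(f_{21},f_{22})$ is a pair of triples, and $v_1,v_2$ are $\R^3$-valued. There are $15$ components in all. We write $u_1$ and $u_2$ also for $(u_1,0)$ and $(0,u_2)$. We apply $\Phi$ to pairs entrywise, and put $\mcE_0(f_2):=\mcE_0(f_{21})+\mcE_0(f_{22})$. Let
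\[
Q_1f_1:=\nabla f_1^0,\qquad Q_2f_2:=\nabla^*\times(f_{21}^0,f_{22}^0,0).
\]
These are a discrete gradient and a discrete curl, and $Q_1^*Q_2=0$. In the variable $y$, we use
\[
D_1f(y):=f(y)-\tfrac12f(y-1),\qquad D_2f(y):=D_1^*f(y)=f(y)-\tfrac12f(y+1).
\]
The operator $D_1$ is invertible on $\ell^2$, with $\Vert D_1^{-1}\Vert\le2$. For $u\in\ell^2$, we put $F_k:=D_kv_k-Q_kf_k$ and
\begin{equation}
\mcE(u):=\sum_{k=1}^2\left(\Vert F_k\Vert^2+\mcE_0(f_k)+\Vert\nabla v_k\Vert^2\right)+\frac12(D_1^{-1}F_1,F_2).
\label{eq:energy}
\end{equation}
The last term is a twisted lattice analog of the Chern--Simons coupling in gauge theory (cf.\ \cite{DJT}).

\begin{lemma}\label{lem:model}
The form $\mcE$ has finite range in $\Z^3\times\Y$, bounded independently of $\Y$. It is the form $\Vert\cdot\Vert_{\mcH}^2$ of a $15$-variate Markov field on $\Z^4$ if $\Y=\Z$, and of a $15N$-variate Markov field on $\Z^3$ if $\Y=\Z/N\Z$.
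\end{lemma}

\begin{proof}
Since $Q_1^*Q_2=0$ and $D_1$ commutes with $Q_1$, we have
\[
(D_1^{-1}F_1,F_2)=(v_1-D_1^{-1}Q_1f_1,\ D_1^*v_2-Q_2f_2)=(v_1,F_2)-(Q_1f_1,v_2).
\]
This proves the first assertion. Next, $\frac12\vert(D_1^{-1}F_1,F_2)\vert\le\Vert F_1\Vert\Vert F_2\Vert$, so that
\[
\mcE(u)\ge\sum\nolimits_k\left(\mcE_0(f_k)+\Vert\nabla v_k\Vert^2\right).
\]
By Lemma \ref{lem:trans} and the integrability of $1/\lambda$ on $\T^3$, the symbol of $\mcE$ has an integrable inverse.
\end{proof}

The next lemma provides a gradient and a curl that are square summable with reciprocal weights and yet are not orthogonal. It is an anisotropic lattice version, placed at infinity, of Zhikov's example for weighted Sobolev spaces (see \cite{Z} and also \cite{BDS}). For $x\in\R^3$ with $x_1\ge1$, we put
\[
t:=x_1^{1/7},\qquad s_2:=x_2/t^6,\qquad s_3:=x_3/t^4.
\]
Let $W:=\{x:x_1\ge1,\ \vert s_2\vert\le100,\ \vert s_3\vert\le100\}$. This region contains $O(T^{17})$ lattice points with $t\le T$. Hence a function on $W\cap\Z^3$ that is $O(t^{-9})$ is square summable.

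\begin{lemma}\label{lem:pair}
There are smooth functions $h,S_1:\R^3\to\R$ and $S_2:\R^3\to\R^2$, vanishing for $x_1\le10$, with the following properties:
\begin{enumerate}
\item $t\le2^h\le t^5$ for $x_1\ge11$, and $\vert\partial^\gamma h\vert\lesssim t^{-[\gamma]}\log t$ for each $\gamma$.
\item $S_1$ and $S_2$ vanish unless $s_2,s_3\in[0,15]$, and
\[
\vert\partial^\gamma S_1\vert\lesssim t^{10-[\gamma]},\qquad\vert\partial^\gamma S_2\vert\lesssim t^{4-[\gamma]}.
\]
\item The functions $Z_k:=Q_k\Phi S_k$ on $\Z^3$ satisfy
\[
2^{-h}\vert Z_1\vert\lesssim t^{-9},\qquad 2^h\vert Z_2\vert\lesssim t^{-9},\qquad\sum\nolimits_xZ_1(x)\cdot Z_2(x)=4.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth $\psi$ supported in $[0,5]$ with $\psi=1$ on $[1,4]$, and put
\[
\alpha(s):=\psi(s)-\psi(s-8),\qquad\beta(s):=\alpha(s-2).
\]
Then $\alpha'$ and $\beta'$ have disjoint supports, and $\int\beta\alpha'=-2$. The functions $\alpha$ and $\beta$ have primitives $a$ and $b$ supported in $[0,15]$. Let $K_1\subset\R^2$ be the support of the gradient of $\beta(s_2)\beta(s_3)$, and let $K_2$ be the support of $\alpha'(s_2)\alpha'(s_3)$. These compact sets are disjoint. Choose a smooth $\kappa:\R^2\to[1,5]$ that equals $5$ on $K_1$, and equals $1$ on $K_2$ and near infinity. Let $\zeta=\zeta(x_1)$ be smooth, with $\zeta=0$ for $x_1\le10$ and $\zeta=1$ for $x_1\ge11$. We define
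\begin{gather*}
h:=\zeta\,\kappa(s_2,s_3)\log_2t,\qquad S_1:=\zeta\,t^{10}b(s_2)b(s_3),\\
S_2:=\zeta\,a(s_3)\left(\tfrac67t^3\{a(s_2)-s_2\alpha(s_2)\},\ t^4\alpha(s_2)\right).
\end{gather*}
Then (1) and (2) follow by homogeneity.

For $x_1\ge11$, using $\partial_1s_2=-\frac67s_2t^{-7}$, we find
\[
\partial_2\partial_3S_1=\beta(s_2)\beta(s_3),\qquad(\partial_2\partial_3S_2,0)=\alpha(s_3)\grad\{\alpha(s_2)\}.
\]
If we replace $\nabla_j$ by $\partial_j$ and $\nabla_j^*$ by $-\partial_j$, the error involves one more derivative, and hence gains a factor $t^{-4}$ over the bounds in (2). Therefore
\begin{equation}
\begin{aligned}
Z_1&=\grad\{\beta(s_2)\beta(s_3)\}+O(t^{-8}),\\
Z_2&=\alpha'(s_2)\alpha'(s_3)\,\grad s_2\times\grad s_3+O(t^{-14}).
\end{aligned}
\label{eq:Z}
\end{equation}
The main term of $Z_1$ is $O(t^{-4})$ and is supported where $2^h=t^5$. The main term of $Z_2$ is $O(t^{-10})$ and is supported where $2^h=t$. Together with (1), this gives the two bounds in (3). In particular, $\sum Z_1\cdot Z_2$ converges absolutely.

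We have $Z_1=\nabla U$ with $U:=\nabla_2\nabla_3S_1$, and $\nabla^*\cdot Z_2=0$. Summation by parts gives
\[
\sum_{x_1\le n}Z_1(x)\cdot Z_2(x)=\sum_{x_2,x_3}U(n+1,x_2,x_3)\ e_1\cdot Z_2(n,x_2,x_3).
\]
With $t=n^{1/7}$, the sum on the right has $O(t^{10})$ nonzero terms. By (\ref{eq:Z}), they are of the form
\[
t^{-10}\beta(s_2)\beta(s_3)\alpha'(s_2)\alpha'(s_3)+O(t^{-14}).
\]
These Riemann sums converge to $(\int\beta\alpha')^2=4$.
\end{proof}

By (1), the function $h$ is Lipschitz. We now place $Z_1$ just below the graph of $h$, and $Z_2$ just above it.

\begin{lemma}\label{lem:key}
There is a constant $c$ with the following property. Let $r\ge1$ be an integer, and let $\Y=\Z$ or $\Y=\Z/4r\Z$. Then the space $\mcH$ of the field in Lemma {\rm\ref{lem:model}} contains $u_1,u_2$ such that $(u_1,u_2)_{\mcH}>0$ and
\[
\supp u_1\subset\{\vert y-h(x)+r\vert\le c\},\qquad\supp u_2\subset\{\vert y-h(x)-r\vert\le c\}.
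\]
For $\Y=\Z/4r\Z$, these two sets are understood modulo $4r$.
\end{lemma}

\begin{proof}
First let $\Y=\Z$. By (\ref{eq:energy}), for $u_1,u_2\in\ell^2$,
\begin{equation}
(u_1,u_2)_{\mcH}=\tfrac14(D_1^{-1}F_1,F_2).
\label{eq:inner}
\end{equation}
For a function $\eta$ with the same components as $f_k$, we put
\[
\Gamma_k\eta:=(D_k\eta,\ Q_k\eta),
\]
regarded as a value of $u_k$. It has $F_k=0$. Since $\Vert\nabla Q_k\eta\Vert\lesssim\Vert\Delta\eta\Vert$, we get
\begin{equation}
\Vert\Gamma_k\eta\Vert_{\mcH}^2\lesssim\mcE_0(\eta),\qquad\eta\in\ell^2.
\label{eq:gauge}
\end{equation}

Let $\phi$ be smooth, with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$. Define
\begin{align*}
\eta_1&:=2^{-y}\,\Phi\{\phi(y-h)S_1\},& V_1&:=2^{-y}\,1_{\{y>h\}}Z_1,\\
\eta_2&:=2^{y}\,\Phi\{\phi(h-y)S_2\},& V_2&:=2^{y}\,1_{\{y\le h\}}Z_2,
\end{align*}
and
\[
\tilde u_k:=\Gamma_k\eta_k-(0,V_k),\qquad k=1,2.
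\]
Since $h$ is Lipschitz, the following holds for a large constant $c$. If $y<h(x)-c$, then $\eta_1$ and $V_1$ vanish near $(x,y)$. If $y>h(x)+c$, then $\eta_1=2^{-y}\Phi S_1$ near $(x,y)$, so that $D_1\eta_1=0$ and $Q_1\eta_1=V_1$ at this point. The same argument applies to $k=2$, with the two sides exchanged. Thus $\tilde u_1$ and $\tilde u_2$ are supported in $\{\vert y-h(x)\vert\le c\}$.

We next show that $\tilde u_k\in\mcH$. By Lemma \ref{lem:pair}\,(3),
\begin{equation}
\sum\nolimits_y\vert V_k(x,y)\vert\lesssim t^{-9}1_W(x),
\label{eq:V}
\end{equation}
whence $V_k\in\ell^2$. Take a smooth partition of unity $\{\zeta_m(x_1)\}_{m\ge1}$ on $[10,\infty)$ such that $t\asymp2^m$ on $\supp\zeta_m$ and $\vert\partial_1^l\zeta_m\vert\lesssim2^{-7lm}$. Let $\eta_{k,m}\in\ell^2$ be defined like $\eta_k$, with $\zeta_mS_k$ in place of $S_k$. By (\ref{eq:cheap}), $\mcE_0(\eta_{k,m})=\Vert G_{k,m}\Vert^2$, where $G_{k,m}$ is made up of differences in $x$, of order at most $4$ and weight at least $18$, of $2^{-y}\phi(y-h)\zeta_mS_1$ or of $2^y\phi(h-y)\zeta_mS_2$. So Lemma \ref{lem:pair}\,(1),\,(2) gives
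\[
\vert G_{1,m}\vert\lesssim m^4t^{-8}\,2^{-y}1_{\{y\ge h-c\}},\qquad
\vert G_{2,m}\vert\lesssim m^4t^{-14}\,2^{y}1_{\{y\le h+c\}}.
\]
Since $t\lesssim2^h\lesssim t^5$ on $W$, we obtain
\begin{equation}
\sum\nolimits_y\vert G_{k,m}(x,y)\vert\lesssim m^42^{-9m},\qquad k=1,2.
\label{eq:G}
\end{equation}
The left side is nonzero for only $O(2^{17m})$ points $x$. Hence $\mcE_0(\eta_{k,m})\lesssim m^82^{-m}$. By (\ref{eq:gauge}), the series $\sum_m\Gamma_k\eta_{k,m}$ converges in $\mcH$. Its pointwise sum is $\Gamma_k\eta_k$, and so $\tilde u_k\in\mcH$.

Put $u_1(x,y):=\tilde u_1(x,y+r)$ and $u_2(x,y):=\tilde u_2(x,y-r)$. These have the required supports. By (\ref{eq:inner}) and the convergence just proved, the terms $\Gamma_k\eta_{k,m}$ do not contribute to $(u_1,u_2)_{\mcH}$. Therefore
\[
(u_1,u_2)_{\mcH}=\frac14\sum_{x,y}V_1(x,y+2r)\cdot D_2V_2(x,y).
\]
Now $D_2V_2(x,y)$ equals $2^yZ_2(x)$ if $y=\lfloor h(x)\rfloor$, and vanishes otherwise. Thus
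\[
(u_1,u_2)_{\mcH}=\frac14\,2^{-2r}\sum_xZ_1(x)\cdot Z_2(x)=2^{-2r}>0.
\]

Finally, let $\Y=\Z/4r\Z$. We sum each of the above functions over the residue classes of $y$ modulo $4r$. This operation commutes with $D_k$ and with the differences in $x$. It also preserves (\ref{eq:V}) and (\ref{eq:G}), which are bounds in the $\ell^1$-norm with respect to $y$. So the resulting $u_1$ and $u_2$ belong to $\mcH$. In the last computation, $V_1(x,y+2r)$ is replaced by $\sum_{l\in\Z}V_1(x,y+2r+4rl)$, and we get
\[
(u_1,u_2)_{\mcH}=\sum_{l\ge0}2^{-2r-4rl}>0.\qedhere
\]
\end{proof}

Reading $y$ as time, we obtain the following result on the past and the future.

\begin{theorem}\label{thm:B}
There exist a $15$-variate Markov field on $\Z^3\times\Z$ and a Lipschitz function $h$ on $\R^3$, with $\vert h(x)\vert\lesssim\log(2+\vert x\vert)$, such that, for every $r\ge0$, the $\sigma$-algebras
\[
\mcF_{\{y<h(x)-r\}}\quad\mbox{and}\quad\mcF_{\{y>h(x)+r\}}
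\]
are not conditionally independent given $\mcF_{\{\vert y-h(x)\vert\le r\}}$.
\end{theorem}

\begin{proof}
Take the field of Lemma \ref{lem:model} with $\Y=\Z$. Apply Lemma \ref{lem:key} with an integer greater than $r+c$ in place of $r$, and then Lemma \ref{lem:ss}.
\end{proof}

For finite $\Y$, the functions $u_1$ and $u_2$ of Lemma \ref{lem:key} occupy different components at the same sites of $\Z^3$. The next lemma separates them in space, and at the same time reduces the range of the interaction to one. By the {\em graph}\/ of a Markov field, we mean the graph with vertex set $\Z^d\times\{1,\dots,q\}$ in which distinct vertices $(x,j)$ and $(x',k)$ are adjacent if $J_{jk}(x-x')\ne0$. We regard elements of $\mcH$ as real functions on the vertices.

\begin{lemma}\label{lem:nn}
Let $d\ge3$ and $R\ge1$. For each Markov field on $\Z^d$, there exist a nearest-neighbor Markov field on $\Z^d$, with space $\mcH'$, a linear isometry $u\mapsto u'$ of $\mcH$ into $\mcH'$, and constants $n\ge1$ and $C$, such that:
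\begin{enumerate}
\item $\supp u'$ lies within distance $C$ of $\{nx:x\in\supp u\}$.
\item If the sets of vertices where $u\ne0$ and where $v\ne0$ are at distance at least $3$ in the graph, then $\dist(\supp u',\supp v')>R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Map the graph to $\R^d$ by sending $(x,j)$ to $x$ and each edge to a segment. This induces a map of the finite quotient graph into $\R^d/\Z^d$. Since $d\ge3$, a small perturbation into general position makes the latter map a piecewise linear embedding. Lifting it, we get a $\Z^d$-equivariant embedding of the graph in $\R^d$. By periodicity, there is $\delta>0$ such that any two disjoint cells (vertices or closed edges) have images at distance at least $\delta$.

Dilate this embedding by a large integer $n$. Equivariantly, replace the image of each vertex by a lattice site, and the image of each edge by a nearest-neighbor walk of length at least $2$ between the sites of its ends. We can do so with errors bounded in terms of $d$ alone. For large $n$, disjoint cells then correspond to sets of sites at distance greater than $R$.

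An edge with ends $\xi,\xi'$ contributes a term $2a\,u(\xi)u(\xi')$, with $a\ne0$, to $\Vert u\Vert_{\mcH}^2$. Let $l$ be the length of its walk. We place new variables $\tau_1,\dots,\tau_{l-1}$ at the successive interior sites of the walk, and put $\tau_0:=u(\xi)$ and $\tau_l:=-\sgn(a)u(\xi')$. We then add to the quadratic form the term
\begin{equation}
\vert a\vert\Big\{l\sum_{i=1}^l(\tau_i-\tau_{i-1})^2-(\tau_l-\tau_0)^2\Big\}
=\vert a\vert\,l\sum_{i=1}^l(\delta_i-\delta_{i-1})^2,
\label{eq:sub}
\end{equation}
where $\delta_i:=\tau_i-\{(l-i)\tau_0+i\tau_l\}/l$. We do this for every edge, equivariantly.

The left side of (\ref{eq:sub}) cancels the term $2a\,u(\xi)u(\xi')$. So the new form couples distinct variables only if they are placed at adjacent sites. The right side is positive definite in $\delta_1,\dots,\delta_{l-1}$, because $\delta_0=\delta_l=0$. Hence, in the variables $(u,\delta_i)$, the new symbol is the direct sum of $P$ and a constant positive definite matrix. This change of variables and its inverse have finite range. So the new symbol has an integrable inverse, and the extension of $u$ by $\delta_i=0$ is an isometry.

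We have obtained a Markov field with more components, whose $j$-th variable at $x$ has been assigned to a site of the form $nx+c_j$. Spreading it with these $n$ and $c_j$ gives a nearest-neighbor field. The image $u'$ of $u$ is supported on the sites of those cells that contain a vertex where $u\ne0$. This proves (1) and (2).
\end{proof}

Our second main theorem is the following.

\begin{theorem}\label{thm:C}
The following three assertions hold:
\begin{enumerate}
\item If $d\le2$ or $(d,q)=(3,1)$, then every $q$-variate Markov field on $\Z^d$ satisfies {\rm(GM)}.
\item For every $R\ge1$, there is a multivariate nearest-neighbor Markov field on $\Z^3$ that does not satisfy {\rm(GM$_R$)}.
\item For every $d\ge4$, there is a multivariate nearest-neighbor Markov field on $\Z^d$ that satisfies {\rm(GM$_R$)} for no $R\ge1$.
\end{enumerate}
In particular, all Markov fields on $\Z^d$, with any number of components, satisfy {\rm(GM)} if and only if $d\le2$.
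\end{theorem}

\begin{proof}
The assertion (1) follows from Lemmas \ref{lem:pos} and \ref{lem:ss}.

For (2), take the field of Lemma \ref{lem:model} with $\Y=\Z/4r\Z$, and $u_1,u_2$ as in Lemma \ref{lem:key}. Since $h$ is Lipschitz, the distance in $\Z^3\times\Y$ between their supports tends to infinity with $r$, while the range of $\mcE$ stays bounded. We fix $r$ so large that these supports are at distance at least $3$ in the graph of the field. Then Lemma \ref{lem:nn} gives nonorthogonal $u_1',u_2'\in\mcH'$ whose supports $\Lambda_1,\Lambda_2$ are at distance greater than $R$. By Lemma \ref{lem:ss}, (\ref{eq:ci}) fails for $\Sigma:=(\Lambda_1\cup\Lambda_2)^c$.

For (3), apply Lemma \ref{lem:nn} once to the field of Lemma \ref{lem:model} with $\Y=\Z$, which does not depend on $r$. For each $r$, the images $u_1',u_2'$ of the functions in Lemma \ref{lem:key} are not orthogonal. By Lemma \ref{lem:nn}\,(1), the distance between their supports tends to infinity with $r$. This settles $d=4$, and the case $d>4$ follows by extension.
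\end{proof}

\begin{remark}
We have not tried to minimize the number of components in Theorem \ref{thm:C}\,(2),\,(3). Two questions are left open here. One is whether a univariate Markov field with $d\ge4$ can violate (GM); by Theorem \ref{thm:A}, it can violate (IP). The other is whether a single Markov field on $\Z^3$ can violate (GM$_R$) for all $R$.
\end{remark}

\end{document}
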